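\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\allowdisplaybreaks
\newtheorem{Theorem}{Theorem}
\newtheorem{Proposition}{Proposition}
\newtheorem{Lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{Example}{Example}
\theoremstyle{remark}
\newtheorem{Remark}{Remark}
\newcommand{\E}{\mathbb E}
\renewcommand{\P}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\cC}{\mathcal C}
\newcommand{\cG}{\mathcal G}
\newcommand{\cT}{\mathcal T}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}

\title{Monitoring Estimated Projections under Harmless Drift:\\
How Small a Change Can Trigger Retraining?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Steland proposed to retrain a network, or to update a portfolio, only when a projected second moment $v^\top M_iv$ changes. Any other drift of the matrices $M_i$ is harmless and should be ignored. We ask how small a change can be detected under this requirement when $v\in\R^d$ is known only through $m$ training observations and monitoring is open--end. In a Gaussian model, the limit for detectors which observe the stream through a frozen estimated projection is of order $\sqrt{d/m}$. The limit for unrestricted detectors is of order $\sqrt{\log d/m}+\sqrt{d\log d}/m$, and it equals $(1+o(1))\sqrt{8\log d/m}$ if $d\to\infty$ and $d=o(\sqrt m)$. The optimal order is attained by a detector which learns from the harmless drift. Its delay is minimax optimal up to constants, and for $d\le m$ it has the same order as if $v$ were known. The upper bound on the detection limit extends to nonstationary nonlinear time series. We also show that harmless drift can drive the false alarm probability of the plug--in CUSUM detector to one.
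\end{abstract}

\section{Introduction}

A network with a linear output layer predicts by a projection $v^\top Y$ of a feature vector $Y\in\R^d$, and the return of a portfolio is a projection of the vector of asset returns. Steland \cite{Steland} proposed to decide about retraining or rebalancing by monitoring $v^\top M_iv$, where $M_i=\E Y_iY_i^\top$. His null hypothesis requires only this number to be constant. The matrices may drift in any way that the projection does not see, and we call such drift \emph{harmless}. Ignoring it is what saves computing time and trading costs.

However, $v$ must be estimated from a training sample of size $m$, and drift which is harmless for $v$ need not be harmless for an estimate $\hat v$. Over an infinite horizon the drift may explore every direction, including that of the error $\hat v-v$. This leads to the question of the present paper: \emph{if all harmless drift has to be ignored forever, how small a change of $v^\top M_iv$ can be detected, and how quickly?}

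The framework is open--end monitoring as in \cite{CSW,HHKS}. To our knowledge the question has not been studied. Mei \cite{Mei} and Saha and Ramdas \cite{SR} allow an unknown but fixed pre--change law, and Lau and Tay \cite{LT} allow one nuisance change. Work on harmful and benign shifts \cite{PR,Amoukou,Zhang} tracks the loss of the deployed model, directly or through a proxy, whereas here the functional defining harm is itself unknown. For a single matrix $M$, estimating $v^\top Mv$ is a quadratic functional problem. Its classical rate without sparsity is $m^{-1/2}+\sqrt d/m$ \cite{LM,VG}; see \cite{CG} for unlabelled data and \cite{Guo} for covariate shift. Repeating such a test on successive blocks with a union bound requires thresholds which grow with time, so that late changes are missed.

We determine the detection limit in a Gaussian model, with upper bounds that hold more generally. Detectors which see only $\hat v^\top Y_i$, as those of \cite{Steland} do, cannot go below the estimation error $\sqrt{d/m}$, however they are calibrated. Detectors which see $Y_i$ can do much better. To detect a change of size $\eps$, the necessary and sufficient training sample size is of order
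\[
 \frac{\log d}{\eps^2}+\frac{\sqrt{d\log d}}{\eps}
 \qquad\text{instead of}\qquad \frac{d}{\eps^2}.
\]
Thus infinitely many harmless changes raise the detection limit only by a factor $\sqrt{\log d}$ over the rate for a single test, and monitoring is possible even when $v$ cannot be estimated consistently. For $d\to\infty$ and $d=o(\sqrt m)$, which covers the growth rates allowed in the non--sparse setting of \cite{Steland}, we find the exact constant. We also obtain the minimax order of the delay for all $m$, $d$ and horizons, for all changes exceeding a constant multiple of the limit.

The idea of consulting an oracle only in new directions, and of counting these occasions by a determinant, comes from selective sampling, ``knows what it knows'' learning and linear bandits \cite{CGO,KWIK,APS}. The use of two independent copies of a noisy regressor is also standard \cite{CSS}. The obstacle here is that blocks short enough for an optimal delay are too noisy to be stored and combined. We overcome it by an update built from dual certificates, which averages out the noise and still doubles the determinant.

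Section~\ref{sec:frame} states the problem and defines the detector. Section~\ref{sec:results} contains the results, Section~\ref{sec:appl} applies them to networks and portfolios, and Section~\ref{sec:proofs} gives the proofs.

\section{Monitoring Framework}\label{sec:frame}

Throughout, $m,d\ge2$ and $0<\alpha\le1/12$ is fixed. We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|$, $\|\cdot\|_F$, $\|\cdot\|_{\rm tr}$ for the operator, Frobenius and trace norms, and we put
\[
 s=\frac{\sqrt{m+d}}{m},\qquad \Lambda(x)=x+\min\Big\{d,\frac{d^2x}{m^2}\Big\}.
\]
After the training sample we observe a stream $Y_1,Y_2,\ldots$ with arbitrary non--random second moment matrices $M_i$. The hypotheses are
\begin{align*}
 H_0&:\ v^\top M_iv=\theta_0\ \text{ for all } i,\\
 H_A(k,\eps)&:\ v^\top M_iv=\theta_0\ \text{ for } i\le k,\quad v^\top M_iv=\theta_A\ \text{ for } i>k,\quad |\theta_A-\theta_0|\ge\eps .
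\end{align*}
A \emph{detector} is a possibly randomized stopping time $\tau$ based on the training sample and the stream. It has \emph{level} $\alpha$ if $\P(\tau<\infty)\le\alpha$ under every law in $H_0$. It \emph{resolves} $\eps$ if, in addition,
\[
 \P(k<\tau<\infty)\ge1-\alpha\qquad\text{under every law in } H_A(k,\eps),\text{ for every } k\ge0 .
\]

\subsection{Monitoring with a frozen projection}

A detector is \emph{$r$--frozen} if it uses only the training sample and $U^\top Y_1,U^\top Y_2,\ldots$, where the $d\times r$ matrix $U$ is computed from the training sample. The $\gamma$--detector of \cite{Steland} is $1$--frozen. Given training vectors $X_1,\ldots,X_m$, it uses
\[
 Q(m,k)=\Big|\sum_{i=1}^k(\hat v^\top Y_i)^2-\frac km\sum_{t=1}^m(\hat v^\top X_t)^2\Big|,\qquad
 g(m,k)=\sqrt m\Big(1+\frac km\Big)\Big(\frac{k}{m+k}\Big)^\gamma,
\]
with $0\le\gamma<1/2$. After a waiting time proportional to $m$, it signals when $Q(m,k)>c\,\hat\sigma g(m,k)$, for a critical value $c$ and a scale estimate $\hat\sigma$.

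\subsection{A detector which learns from harmless drift}\label{sec:det}

Let $\mathbb S$ be the space of symmetric $(d+1)\times(d+1)$ matrices, with inner product $\ip AB=\tr AB$ and dimension $p=(d+1)(d+2)/2$. Given two estimates $\hat v_1,\hat v_2$ of $v$ and an estimate $\hat\theta$ of $\theta_0$, put
\[
 Z_i=\diag(Y_iY_i^\top,1),\quad V=\diag(vv^\top,-\theta_0),\quad
 \hat V=\diag\big(\tfrac12(\hat v_1\hat v_2^\top+\hat v_2\hat v_1^\top),-\hat\theta\big).
\]
Then $\ip V{\E Z_i}=v^\top M_iv-\theta_0$, so linear combinations of harmless matrices $\E Z_i$ are harmless. If the $\E Z_i$ were observed exactly, only those outside the span of their predecessors would need a test, and there are at most $p$ of them. The following procedure carries this over to noisy data.

\emph{Blocks.} Fix a target $\eps\in(0,1]$ and a constant $\Gamma\ge2$. Let $b=\lceil p^2\log d\rceil$ and
\[
 L_j=1+\log j,\quad w_j=\min\{1,s\sqrt{L_j\wedge d}\},\quad \rho_j=\frac{\eps}{\Gamma w_j},\quad
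 n_j=\lceil\Gamma^4\eps^{-2}\Lambda(L_j)\rceil .
\]
Cut the stream into consecutive blocks, the $j$th consisting of $n_j$ pairs of observations. Independent fair coins send one member of each pair to the first half of the block and the other to the second half. Let $A_j$ and $B_j$ be the averages of the $Z_i$ over the two halves.

\emph{Memory.} The detector keeps a positive semidefinite operator $\cC$ on $\mathbb S$, initially zero, and the ellipsoid $\mathcal K=\{\cC^{1/2}X:\|X\|_F\le1\}$. Block $j$ is \emph{early} if $\rho_j>1$. Otherwise it is \emph{familiar} if $\|A_j-P_j\|\le\rho_j$ for some $P_j\in\mathcal K$, and \emph{novel} if not. For a novel block, convex separation yields a certificate $\Phi_j\in\mathbb S$ with
\begin{equation}\label{cert}
 \ip{\Phi_j}{\cC\Phi_j}^{1/2}+\rho_j\|\Phi_j\|_{\rm tr}\le1<\ip{\Phi_j}{A_j}.
\end{equation}
Both $P_j$ and $\Phi_j$ are found by convex optimization and are chosen as measurable functions of $(\cC,A_j)$. Whenever $b$ novel blocks have accumulated since the last update, we sum over these blocks and update
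\begin{equation}\label{update}
 \cC\leftarrow\cC+4p\,\cT\cG\cT^*,\qquad \cG=\cC+d^{-1}\mathrm{Id},\qquad
 \cT X=\frac1b\sum_j\ip{\Phi_j}X B_j .
\end{equation}
The memory does not use the training sample.

\emph{Signal.} Call a block \emph{direct} if it is early, or novel, or the first block after an update. Put
\[
 T_j=\begin{cases}
 \ip{\hat V}{A_j}&\text{if block $j$ is direct},\\
 \ip{\hat V}{A_j-P_j}&\text{if it is not direct and } w_j<1,\\
 0&\text{otherwise.}\end{cases}
\]
The detector $\tau_\eps$ signals at the end of the first block with $|T_j|>\eps/2$.

\section{Detection Limits and Delays}\label{sec:results}

\subsection{Assumptions}

Let $\kappa\ge1$ be a constant. We need one assumption on the training sample, and one of two assumptions on the stream.

\medskip\noindent\textbf{Assumption B--i} We have $|v|\le\kappa$ and $0\le\theta_0\le\kappa$. The triple $(\hat v_1,\hat v_2,\hat\theta)$ is independent of the stream, $\hat v_1$ is independent of $\hat v_2$, and
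\[
 \E e^{u^\top(\hat v_a-v)}\le e^{\kappa^2|u|^2/(2m)}\quad(u\in\R^d,\ a=1,2),\qquad \E(\hat\theta-\theta_0)^2\le\kappa^2s^2 .
\]

\noindent\textbf{Assumption B--ii} The $Y_i$ are independent, and $\E e^{(u^\top Y_i)^2/\kappa^2}\le2$ for all $i$ and $|u|=1$.

\medskip\noindent\textbf{Assumption B--iii} We have $\sup_i\|M_i\|\le\kappa$ and, for all $k\ge0$ and $n\ge1$,
\[
 \E\Big\|\frac1n\sum_{i=k+1}^{k+n}(Y_iY_i^\top-M_i)\Big\|_F^2\le\frac{\kappa^2d^2}n .
\]

The last inequality holds for the nonlinear time series with $q>4$ moments of Assumption A--i in \cite{Steland}, by Theorem~1 there applied to the shifted series. No assumption limits how often $M_i$ changes. Lower bounds will be proved in the following model.

\begin{Example}[Gaussian model]
The training vectors $X_1,\ldots,X_m$ are i.i.d.\ $N(v,I)$ for an unknown unit vector $v$. Thus $v$ is the Markowitz direction for whitened returns, and $\theta_0=\E(v^\top X_1)^2=2$. Independently of them, the stream consists of independent vectors $Y_i\sim N(0,M_i)$ with $\|M_i-2I\|\le1$. Assumptions B--i and B--ii hold with $\kappa=3$, the two half--sample means and $\hat\theta=2$.
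\end{Example}

In this model, the \emph{detection limit} $\eps^*(m,d)$ is the infimum of all $\eps\in(0,1]$ which some detector resolves, with $\inf\emptyset=1$. We define $\eps^*_r(m,d)$ in the same way for $r$--frozen detectors.

\subsection{Frozen projections}

Harmless drift can invalidate the plug--in detector even if the true projection is not affected at all.

\begin{Proposition}\label{prop:fail}
Let $d\to\infty$ with $d=O(m^\zeta)$, $\zeta<1/2$. There is a Gaussian array satisfying $H_0$ and Assumptions A--i to A--iv of \cite{Steland}, with $v=e_1$, in which all $v^\top X_t$ and $v^\top Y_i$ are i.i.d., and for which the $\gamma$--detector signals with probability tending to one. This holds for every fixed $c$ and every $\hat\sigma=O_\P(1)$.
\end{Proposition}

Hence the estimated--projection case of \cite[Theorem~3]{Steland} needs a narrower null hypothesis. Its proof centers the summands at $\hat v^\top M_i\hat v$, which need not be constant under $H_0$. This issue does not arise if $v$ is known or $M_i$ is constant. The next theorem quantifies what any recalibration can achieve.

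\begin{Theorem}\label{th:frozen}
There are constants $c,C>0$, depending only on $\alpha$, such that for $1\le r\le d/2$
\[
 c\min\{1,\sqrt{d/m}\}\le\eps_r^*(m,d)\le C\sqrt{d/m}.
\]
\end{Theorem}

\subsection{Non--asymptotic guarantees under $H_0$ and under alternatives}

The delay is governed by
\[
 n^*(k,\eps)=\frac1{\eps^2}\,\Lambda\Big(\log\Big(e+\frac{k\eps^2}{\Lambda(1)}\Big)\Big).
\]
If $d\le m$, then $x\le\Lambda(x)\le2x$, and $n^*(k,\eps)$ is of order $\eps^{-2}\log(e+k\eps^2)$.

\begin{Theorem}\label{th:upper}
There is $\Gamma=\Gamma(\kappa,\alpha)$ such that the following holds under B--i whenever
\[
 2\Gamma s\sqrt{\log d}\le\eps\le1 .
\]
\begin{itemize}
\item[(i)] Under B--ii the detector $\tau_\eps$ has level $\alpha$, and under every law in $H_A(k,\eps)$, $k\ge0$,
\[
 \P\big(k<\tau_\eps\le k+16\Gamma^4n^*(k,\eps)\big)\ge1-\alpha .
\]
\item[(ii)] Under B--iii the detector resolves $\eps$ if the $j$th block has length $\lceil\Gamma^4\eps^{-2}d^2bj^2\rceil$ and both $A_j$ and $B_j$ are replaced by the average over the whole block.
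\end{itemize}
\end{Theorem}

\subsection{Optimality}

\begin{Theorem}[Detection limit]\label{th:limit}\leavevmode
\begin{itemize}
\item[(i)] For all $m,d\ge2$ and some $C=C(\alpha)$,
\[
 \min\Big\{1,\frac{\sqrt{(m+d)\log d}}{3m}\Big\}\le\eps^*(m,d)\le C\,\frac{\sqrt{(m+d)\log d}}{m}.
\]
\item[(ii)] If $d\to\infty$ and $d^2/m\to0$, then $\eps^*(m,d)=(1+o(1))\sqrt{8\log d/m}$.
\end{itemize}
\end{Theorem}

\begin{Theorem}[Delay]\label{th:delay}
Let $\tau$ have level $\alpha$ in the Gaussian model. For every $0<\eps\le1$ and every integer $\bar k\ge0$ there are $k\le\bar k$ and a law in $H_A(k,\eps)$ under which
\[
 \P\big(k<\tau\le k+n^*(\bar k,\eps)/40\big)\le1/2 .
\]
If $v$ is known, the same holds with $\Lambda(x)$ replaced by $x$.
\end{Theorem}

In the range of Theorem~\ref{th:upper}, the minimax delay for changes up to time $\bar k$ is therefore of order $n^*(\bar k,\eps)$. For $d\le m$, not knowing $v$ and having to ignore all harmless drift together cost only a constant factor in the delay.

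\begin{Remark}\label{rem:tol}
The gain over frozen detectors relies on the equality in $H_0$. Suppose deviations $|v^\top M_iv-\theta_0|\le\lambda\eps$, with $0<\lambda<1$, are also declared harmless, both under $H_0$ and before a change. Then resolving $\eps\le1$ in the Gaussian model requires $\eps\ge\frac\lambda9\sqrt{d/m}$. A similar effect of misspecification is known for linear bandits \cite{LSW}.
\end{Remark}

\begin{Remark}
The target $\eps$ is an input of the detector, and the drift is not allowed to react to the training noise. The tuning of Section~\ref{sec:det} serves to establish rates and has not been optimized for practical use.
\end{Remark}

\section{Applications}\label{sec:appl}

We check B--i in the two applications of \cite{Steland}, for a stream independent of the training sample.

\subsection{Deep neural networks}

Let the hidden layers be fixed, for instance by pretraining on other data, and let $X_t\in\R^d$ be the output of the last one. Suppose the training responses are $v^\top X_t+\zeta_t$, with $|v|$ bounded and with i.i.d.\ centered sub--Gaussian errors $\zeta_t$ independent of the features. Let $\hat M_a$ be the sample second moment matrix, and $\hat v_a$ the least squares estimate, from half $a=1,2$ of the sample. Put $\hat\theta=\hat v_1^\top\hat M_1\hat v_2$.

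Since $\hat v_a-v$ is linear in the errors, B--i holds conditionally on any design for which both $\hat M_a$ have spectrum in $[c,C]$ and $|v^\top\hat M_1v-\theta_0|\le C/\sqrt m$. For i.i.d.\ well--conditioned sub--Gaussian features such designs have high probability if $d$ is at most a small multiple of $m$. An output layer of width proportional to $m$ can thus be monitored without further labels, for changes of order $\sqrt{\log d/m}$ and with a dimension--free delay.

\subsection{Financial portfolio optimization}

Let the training returns be i.i.d.\ $N(0,\Sigma)$, where $\Sigma$ is unknown with spectrum in $[c,C]$. With $a=d^{-1/2}(1,\ldots,1)^\top$, the rescaled minimum variance portfolio is $v=\Sigma^{-1}a/(a^\top\Sigma^{-1}a)$. Write $v=a-O\beta$, where the columns of $O$ form an orthonormal basis of $a^\perp$. As in \cite{KM},
\[
 a^\top X_t=\beta^\top O^\top X_t+v^\top X_t
\]
is a linear regression whose error is independent of the regressors, because $O^\top\Sigma v=0$. The preceding argument applies, with the residual mean square as $\hat\theta$.

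\section{Proofs}\label{sec:proofs}

We use the following standard facts \cite[Sections 2.7, 2.8, 4.2, 4.4]{Ver}. An average of $n$ independent centered variables with sub--exponential norms at most $K$ exceeds $CK(\sqrt{x/n}+x/n)$ in modulus with probability at most $2e^{-x}$ (Bernstein's inequality). The sub--exponential norm of a product is at most the product of the sub--Gaussian norms. There is a set of at most $9^d$ unit vectors $u$ such that $\|A\|\le2\max_u|u^\top Au|$ for all symmetric $d\times d$ matrices $A$.

In the two lemmas and the proof of Theorem~\ref{th:upper}, $\delta=\alpha/8$, and constants $C$ depend only on $\kappa$ and $\alpha$, \emph{not on} $\Gamma$.

\begin{Lemma}\label{lem:train}
Under B--i there is an event $\mathcal E$, determined by $(\hat v_1,\hat v_2,\hat\theta)$ and of probability at least $1-\delta$, on which $|\hat v_1||\hat v_2|\le C(1+d/m)$, and such that for every fixed $R\in\mathbb S$ and $x\ge1$
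\[
 \P\big(\mathcal E,\ |\ip{\hat V-V}R|>Cs\sqrt{x\wedge d}\,\|R\|\big)\le\delta e^{-2x}.
\]
\end{Lemma}

\begin{proof}
Put $\xi_a=\hat v_a-v$. Let $\mathcal E$ be the event that $|\xi_1|,|\xi_2|\le C\sqrt{d/m}$ and $|\hat\theta-\theta_0|\le Cs$; Markov's inequality gives its probability. Let $\|R\|=1$, and let $R_0$ be the upper left $d\times d$ block of $R$. Then
\[
 \ip{\hat V-V}R=v^\top R_0(\xi_1+\xi_2)+\xi_1^\top R_0\xi_2-(\hat\theta-\theta_0)R_{d+1,d+1}.
\]
On $\mathcal E$ this is bounded by $Cs\sqrt d$, which settles the case $x\ge d$. The first term is sub--Gaussian with variance proxy $C/m$. For the second, let $\omega=\kappa^2/m$ and let $G\sim N(0,I)$ be independent of $\xi_1$. For $t^2\omega^2\le1/2$,
\[
 \E e^{t\xi_1^\top R_0\xi_2}\le\E e^{t^2\omega|R_0\xi_1|^2/2}=\E e^{t\sqrt\omega\,G^\top R_0\xi_1}
 \le\E e^{t^2\omega^2|G|^2/2}\le e^{dt^2\omega^2}.
\]
By Chernoff's bound, the first two terms are at most $C(\sqrt{x/m}+\sqrt{dx}/m+x/m)$ in modulus outside an event of probability $\delta e^{-2x}$. For $x\le d$ this is at most $Cs\sqrt x$.
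\end{proof}

The next lemma is deterministic. It holds under the alternatives as well as under $H_0$.

\begin{Lemma}\label{lem:count}
Suppose that $\rho_j\ge d^{-1/2}$, $\|A_j-B_j\|\le\rho_j/2$ and $\|B_j\|\le K$ for all novel blocks. Then the total number of updates is at most $\bar r=\lceil C_K\,p\log d\rceil$, where $C_K$ depends only on $K$.
\end{Lemma}

\begin{proof}
Consider one update. Its certificates were all computed from the same $\cC$. By \eqref{cert} and the hypotheses,
\begin{equation}\label{cert2}
 \|\cG^{1/2}\Phi_j\|_F\le1,\qquad
 \ip{\Phi_j}{B_j}\ge\ip{\Phi_j}{A_j}-\tfrac12\rho_j\|\Phi_j\|_{\rm tr}\ge\tfrac12 .
\end{equation}
The first inequality uses only $\rho_j\ge d^{-1/2}$. The second gives $\tr\cT\ge1/2$. The operator $\mathcal R=\cG^{-1/2}\cT\cG^{1/2}$ has the same trace, so $\tr\mathcal R\mathcal R^*\ge1/(4p)$ by the Cauchy--Schwarz inequality. Hence
\[
 \det(\cG+4p\,\cT\cG\cT^*)=\det\cG\,\det(\mathrm{Id}+4p\,\mathcal R\mathcal R^*)
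 \ge(1+4p\tr\mathcal R\mathcal R^*)\det\cG\ge2\det\cG .
\]
On the other hand, $\cT\cG^{1/2}$ is an average of rank one operators with Hilbert--Schmidt norms $\|B_j\|_F\|\cG^{1/2}\Phi_j\|_F\le K\sqrt{d+1}$. So $\tr\cG$ grows by at most $4pK^2(d+1)$. After $r$ updates, the inequality of arithmetic and geometric means gives
\[
 2^rd^{-p}\le\det\cG\le\big(d^{-1}+4rK^2(d+1)\big)^p .
\]
Thus $2^{r/p}\le1+4K^2d(d+1)r$, which forces $r/p\le C_K\log d$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:upper}]
(i) Let $J$ be the block containing observation $k+1$, with $J=\infty$ under $H_0$. Let $\bar Z_j=\E A_j=\E B_j$ be the average of $\E Z_i$ over block $j$, and put $\Delta_j=\ip V{\bar Z_j}$. Then $\|\bar Z_j\|\le C$, $\Delta_j=0$ for $j<J$, and $|\Delta_{J+1}|\ge\eps$ if $J<\infty$. We show that, with probability at least $1-\alpha$,
\begin{equation}\label{goal}
 |T_j-\Delta_j|\le C\eps/\Gamma\qquad\text{for all } j\le J+1 .
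\end{equation}

\emph{Step 1: the tuning.} Since $w_j\le s\sqrt d$ and $\eps\ge\Gamma s$, we always have $\rho_j\ge d^{-1/2}$. Moreover,
\begin{equation}\label{tuning}
 (d+L_j)w_j^2\le3\Lambda(L_j),\qquad\text{and}\qquad (1+d/m)^2L_j\le4\Lambda(L_j)\ \text{ if } w_j<1 .
\end{equation}
If $L_j\ge d$, the first bound is clear, and $w_j<1$ implies $d<m$, which gives the second. If $L_j<d$, the first follows from $(d+L_j)w_j^2\le2\min\{d,ds^2L_j\}$ and $2ds^2\le1+3d^2/m^2$. In this case $w_j<1$ implies $dL_j<m^2$, so $\Lambda(L_j)=(1+d^2/m^2)L_j$, which gives the second. Note that early blocks have $w_j<\eps/\Gamma<1$.

\emph{Step 2: noise of the stream.} Each of $A_j-\bar Z_j$ and $B_j-\bar Z_j$ is an average of $n_j$ independent centered matrices, one for each pair. By \eqref{tuning}, $(d+L_j)/n_j\le3\rho_j^2/\Gamma^2$. Apply Bernstein's inequality with $x=C(d+L_j)$ and a union bound over the $9^d$ unit vectors to get \eqref{e1}, and with $x=CL_j$ to get \eqref{e2} and \eqref{e3}. For \eqref{e3}, condition on $\hat v_1,\hat v_2$ and use the second part of \eqref{tuning}. Each of the following then fails with probability at most $\delta$:
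\begin{align}
 \|A_j-\bar Z_j\|+\|B_j-\bar Z_j\|&\le C\rho_j/\Gamma&&\text{for all non--early } j,\label{e1}\\
 |\ip V{A_j-\bar Z_j}|&\le C\eps/\Gamma^2&&\text{for all } j,\label{e2}\\
 \mathbf 1_{\mathcal E}\,|\ip{\hat V}{A_j-\bar Z_j}|&\le C\eps/\Gamma^2&&\text{for all early } j.\label{e3}
\end{align}
For large $\Gamma$, \eqref{e1} gives $\|A_j-B_j\|\le\rho_j/2$ and $\|A_j\|,\|B_j\|\le K$ for non--early blocks, where $K$ depends only on $\kappa$. By Lemma~\ref{lem:count} there are at most $\bar r$ updates. So at most $N=(\bar r+1)b+\bar r$ non--early blocks are direct, and $\log N\le C\log d$.

\emph{Step 3: the stored matrices are almost harmless.} For $0\le r<\bar r$, let $\cG_r$ be the value of $\cG$ after $r$ updates, and let
\[
 S_r=\sum_j\ip V{B_j}\,\cG_r^{1/2}\Phi_j ,
\]
summed over the novel blocks $j<J$ preceded by exactly $r$ updates. There are at most $b$ terms. Let $\mathcal F_j$ be generated by all coins, the blocks before $j$ and the first half of block $j$. Whether $j$ occurs in the sum is $\mathcal F_j$--measurable, and so is $\cG_r^{1/2}\Phi_j$, whose Frobenius norm is at most one. Every observation in a block $j<J$ satisfies $\E\ip V{Z_i}=0$. Therefore
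\[
 \E(\ip V{B_j}\mid\mathcal F_j)=0,\qquad \E(\ip V{B_j}^2\mid\mathcal F_j)\le C/n_j\le C\eps^2/\Gamma^4 .
\]
Orthogonality of martingale differences and Fatou's lemma give $\E\|S_r\|_F^2\le Cb\eps^2/\Gamma^4$. As $p\bar r\le Cb$, Markov's inequality shows that with probability at least $1-\delta$
\begin{equation}\label{e4}
 \frac{4p}{b^2}\sum_{r<\bar r}\|S_r\|_F^2\le\frac{C\eps^2}{\Gamma^4}.
\end{equation}
If update number $r+1$ uses only blocks before $J$, it increases $\ip V{\cC V}$ by $4p\|\cG_r^{1/2}\cT^*V\|_F^2=4pb^{-2}\|S_r\|_F^2$. If a block $j\le J+1$ is not direct, its memory was built from blocks with index at most $j-2<J$. For such a block, \eqref{e4} yields
\begin{equation}\label{stored}
 |\ip V{P_j}|\le\ip V{\cC V}^{1/2}\le C\eps/\Gamma^2 .
\end{equation}

\emph{Step 4: noise of the training sample.} Condition on the stream and the coins, and suppose that \eqref{e1} holds. This fixes all $A_j$, $P_j$ and block types. We apply Lemma~\ref{lem:train} at most once per block.
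\begin{itemize}
\item For an early block take $R=\bar Z_j$ and $x=L_j$. Then $|\ip{\hat V-V}{\bar Z_j}|\le Cw_j\le C\eps/\Gamma$, and \eqref{e3} gives \eqref{goal}.
\item For any other direct block take $R=A_j$ and $x=1+\log N$. Then $|\ip{\hat V-V}{A_j}|\le Cs\sqrt{\log d}\le C\eps/\Gamma$, and \eqref{e2} gives \eqref{goal}.
\item For a block which is not direct, we have $|T_j-\ip V{A_j-P_j}|\le Cw_j\rho_j=C\eps/\Gamma$. If $w_j<1$, this follows by taking $R=A_j-P_j$ and $x=L_j$. If $w_j=1$, it follows from $T_j=0$ and $\|V\|_{\rm tr}\le C$. Now \eqref{e2} and \eqref{stored} give \eqref{goal}.
\end{itemize}
These applications fail with total probability at most $\delta\sum_je^{-2L_j}+\delta Ne^{-2}N^{-2}\le2\delta$. Adding the failure probabilities of $\mathcal E$ and \eqref{e1}--\eqref{e4} gives $7\delta<\alpha$. This proves \eqref{goal}.

\emph{Step 5: conclusion.} Choose $\Gamma$ so that the bound in \eqref{goal} is at most $\eps/4$. Then there is no signal before block $J$, and there is one by the end of block $J+1$. Thus $k<\tau_\eps\le k+4n_{J+1}$. Since $J-1\le k/n_1\le k\eps^2/\Lambda(1)$, we have $L_{J+1}\le2\log(e+k\eps^2/\Lambda(1))$. Together with $\Lambda(2x)\le2\Lambda(x)$, this gives $n_{J+1}\le4\Gamma^4n^*(k,\eps)$.

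(ii) By B--iii and Markov's inequality, with probability at least $1-\delta$,
\[
 \|A_j-\bar Z_j\|_F\le C\eps/(\Gamma^2\sqrt b)\qquad\text{for all } j .
\]
This implies \eqref{e1}--\eqref{e3}, because $\rho_j\ge\eps/\Gamma$ and $\sqrt b\ge d$. It also implies $\|S_r\|_F\le C\sqrt b\,\eps/\Gamma^2$ by the triangle inequality, and hence \eqref{e4}. The remaining arguments for \eqref{goal} did not use independence within the stream.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:fail}]
Let the $X_t$ be i.i.d.\ $N(e_1,I)$, and let $\hat v$ be their mean, with coordinates $\hat v^{(j)}$. Put $k_j=m^{2j}$. With independent $G_i\sim N(0,I)$, let
\[
 Y_i=e_1+G_i+G_{i1}e_j\qquad\text{for } k_{j-1}<i\le k_j,\quad 2\le j\le d,
\]
and $Y_i=e_1+G_i$ for all other $i$. The first coordinate is always $N(1,1)$. The assumptions of \cite{Steland} hold with universal constants. The observations are independent with bounded coordinate moments (A--i). The map defining each coordinate changes at most twice (A--ii). The training sample is i.i.d.\ and all covariance eigenvalues are at least $(3-\sqrt5)/2$ (A--iii). Finally, $|\hat v-v|=O_\P(\sqrt{d/m})$ (A--iv with $r_d=d$).

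Given $\hat v$, let $\mu_1$ be the mean of $(\hat v^\top Y_i)^2$ for $i\le k_1$. On $(k_{j-1},k_j]$ the mean is $\mu_j=\mu_1+2\hat v^{(1)}\hat v^{(j)}+(\hat v^{(j)})^2$. Choose $j\ge2$ to maximize $\hat v^{(j)}$. Then $\sqrt m\,\hat v^{(j)}$ is the maximum of $d-1$ independent standard normal variables, so $\sqrt m(\mu_j-\mu_1)\to\infty$ in probability. Chebyshev's inequality, conditionally on $\hat v$, and $k_{j-1}/k_j=m^{-2}$ give
\[
 \frac1{k_l}\sum_{i\le k_l}(\hat v^\top Y_i)^2=\mu_l+O_\P(1/m),\qquad l\in\{1,j\}.
\]
Both averages are compared with the same training average, and $g(m,k_l)\le2k_l/\sqrt m$. Hence
$\max_{l\in\{1,j\}}Q(m,k_l)/g(m,k_l)\ge\sqrt m(\mu_j-\mu_1)/4-o_\P(1)\to\infty$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:frozen}]
For the upper bound, let $\bar X$ be the training mean and $u=\bar X/|\bar X|$. With probability $1-\alpha/2$ we have $|u^\top M_iu-v^\top M_iv|\le4|\bar X-v|\le C\sqrt{d/m}$ for all $i$. By Chebyshev's inequality, with probability $1-\alpha/2$ all averages of $(u^\top Y_i)^2$ over consecutive blocks of lengths $\lceil Cj^2/\eps^2\rceil$ are within $\eps/8$ of their conditional means. Signalling when such an average differs from $2$ by more than $\eps/2$ resolves every $\eps\ge8C\sqrt{d/m}$.

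For the lower bound, we may assume that the column space $\mathcal U$ of $U$ has dimension $r$. Put $a=\frac12\min\{1,\sqrt{d/m}\}$, $h=ae^{-7}/4$ and $F=\{\operatorname{dist}(v,\mathcal U)\le h\}$. We first find a $v$ with $\P_v(F)\le1/4$.

Let $y$ be uniform on the ball of radius $a$ around $e_1$, and let $v=y/|y|$. Let $P$ be the joint law of $y$ and the training sample, and let $P'$ be their law when the sample is drawn from $N(e_1,I)$ instead. Since $|v-e_1|\le2a$, we have $\mathrm{KL}(P\|P')\le2ma^2\le d/2$. On $F$ we have $\operatorname{dist}(y,\mathcal U)\le2h$, and under $P'$ the space $\mathcal U$ is independent of $y$. The product of the unit balls of $\R^r$ and $\R^{d-r}$ lies in a ball of radius $\sqrt2$. Comparing volumes therefore gives $P'(F)\le2^{d/2}(2h/a)^{d-r}\le e^{-7d/2}$. By Fano's inequality,
\[
 P(F)\le\frac{\mathrm{KL}(P\|P')+\log2}{\log(1/P'(F))}\le\frac{1+\log2}7<\frac14 .
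\]
Fix a $v$ with $\P_v(F)\le1/4$, and suppose that $\tau$ resolves some $\eps\le h/4$.

Let $D_1,D_2,\ldots$ be independent and uniform on the convex set $\mathcal B=\{D=D^\top:v^\top Dv=0,\ \|D\|\le1\}$. We construct deterministic times $0=k_0<k_1<\cdots$. Given $k_0,\ldots,k_{J-1}$, let $P_J$ be the mixture in which $M_i=2I+D_j$ on $(k_{j-1},k_j]$ for $j<J$, and $M_i=2I+D_J/2+\eps I$ for $i>k_{J-1}$. This is a mixture of laws in $H_A(k_{J-1},\eps)$, so we can choose $k_J$ such that $E_J=\{k_{J-1}<\tau\le k_J\}$ has $P_J(E_J)\ge1/2$. Let $P_0$ be the mixture of null laws with $M_i=2I+D_j$ on $(k_{j-1},k_j]$ for all $j$.

Condition on a training sample outside $F$. There is a unit vector $z\perp\mathcal U$ with $z^\top v>h$. The matrix
\[
 W=I-\frac{zv^\top+vz^\top}{2z^\top v}
\]
satisfies $U^\top WU=U^\top U$, $v^\top Wv=0$ and $\eps\|W\|\le2\eps/h\le1/2$. Replacing $\eps I$ by $\eps W$ does not change the law of the projected stream. But $D_J/2+\eps W$ lies in $\mathcal B$, and its density with respect to the law of $D_J$ is at most $2^{d^2}$. Consequently
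\[
 P_0(E_J)\ge2^{-d^2}P_J(E_J\setminus F)\ge2^{-d^2}/4\qquad\text{for every } J .
\]
This is impossible, since the $E_J$ are disjoint.
\end{proof}

Both lower bounds of Theorem~\ref{th:limit} rest on the following reduction. In the Gaussian model, let $Q_J$ denote the law of the training sample when $v$ has the prior $\pi_J$.

\begin{Lemma}\label{lem:red}
Let $D_1,\ldots,D_N$ be symmetric with $\|D_j\|\le1$, and let $\pi_0,\ldots,\pi_N$ be finitely supported priors on the unit sphere. Suppose that $v^\top D_jv=0$ for all $j$ under $\pi_0$. Suppose that under $\pi_J$, $J\ge1$, we have $v^\top D_jv=0$ for $j<J$ and $v^\top D_Jv=\eps$. If some detector resolves $\eps$, then for some $J$ there is a randomized test of $Q_0$ against $Q_J$ with size at most $\alpha/N$ and power at least $1/2$.
\end{Lemma}

\begin{proof}
Given $0=k_0<\cdots<k_{J-1}$, let path $J$ have $M_i=2I+D_j$ on $(k_{j-1},k_j]$ for $j<J$, and $M_i=2I+D_J$ afterwards. Under $\pi_J$ this path is an alternative. So there is a finite $k_J$ such that $\{k_{J-1}<\tau\le k_J\}$ has probability at least $1/2$. Let $\varphi_J$ be the conditional probability of this event given the training sample. It does not depend on $v$, and it is the same for path $N$, which agrees with path $J$ up to time $k_J$. Path $N$ satisfies $H_0$ under $\pi_0$. Hence $\sum_J\int\varphi_J\,dQ_0\le\alpha$, while $\int\varphi_J\,dQ_J\ge1/2$ for every $J$.
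\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:limit}(i) and Remark~\ref{rem:tol}]
The upper bound follows from Theorem~\ref{th:upper}. For the lower bound, let $d'$ be the largest power of two not exceeding $d$, and $N=d'-1\ge d/3$. Let $h_1,\ldots,h_N\in\{\pm1\}^{d'}$ be the nonconstant rows of the Sylvester--Hadamard matrix, and let $h_0=0$. Put $D_j=\diag(h_j,0)$. Under $\pi_J$, let
\[
 v_l=\pm\sqrt{(1+\eps h_{Jl})/d'}\quad(l\le d'),\qquad v_l=0\quad(l>d'),
\]
with independent fair signs. The rows are orthogonal and each has zero sum, so $|v|=1$ and $v^\top D_jv=\eps\mathbf 1_{j=J}$.

The statistic $\sqrt m\bar X$ is sufficient and has independent coordinates. Those with $l\le d'$ have densities $f_a(x)=\phi(x)e^{-a^2/2}\cosh(ax)$, where $\phi$ is the standard normal density. With $\nu=m/d'$, the parameter is $a_0=\sqrt\nu$ under $Q_0$ and $a=\sqrt{\nu(1\pm\eps)}$ under $Q_J$. If $\nu\ge1$, the data processing inequality gives $1+\chi^2(f_a\|f_{a_0})\le e^{(a-a_0)^2}\le e^{\nu\eps^2}$. If $\nu\le1$, then $f_{a_0}\ge e^{-1/2}\phi$. Using $\int f_af_{a'}/\phi=\cosh(aa')$ and $a^2\le2$, we obtain
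\[
 \chi^2(f_a\|f_{a_0})\le\sqrt e\sum_{l\ge1}\frac{(a^{2l}-a_0^{2l})^2}{(2l)!}
 \le\sqrt e\,\nu^2\eps^2\sum_{l\ge1}\frac{l^24^{l-1}}{(2l)!}\le3\nu^2\eps^2 .
\]
Since $m+d\le3\max\{m,d'\}$, multiplying over the coordinates gives $1+\chi^2(Q_J\|Q_0)\le e^{9\eps^2/s^2}$. By Lemma~\ref{lem:red} and the Cauchy--Schwarz inequality, $1/4\le(\alpha/N)e^{9\eps^2/s^2}$. Hence
\begin{equation}\label{lower}
 9\eps^2/s^2\ge\log(3N),
\end{equation}
and $3N\ge d$ proves the claim.

For Remark~\ref{rem:tol}, take $d'=2\lfloor d/2\rfloor$ and $h_j=(u_j,-u_j)$, where $u_1,\ldots,u_N\in\{\pm1\}^{d'/2}$ is a maximal family with $|u_j^\top u_l|\le\lambda d'/2$ for $j\ne l$. Hoeffding's inequality and maximality give $N\ge\frac12e^{\lambda^2d'/4}$. Under $\pi_J$ we now have $|v^\top D_jv|\le\lambda\eps$ for $j<J$. The proofs of Lemma~\ref{lem:red} and \eqref{lower} therefore apply to the enlarged hypotheses, and $9\eps^2\ge s^2\lambda^2d/8\ge\lambda^2d/(8m)$.
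\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:limit}(ii)]
For the lower bound, apply Lemma~\ref{lem:red} with $N=d-1$ and $D_j=e_de_j^\top+e_je_d^\top$. Let $\pi_0$ be the point mass at $e_d$, and $\pi_J$ the point mass at $e_d\cos\psi+e_J\sin\psi$, where $\psi=\frac12\arcsin\eps$. These vectors are at distance at most $\psi$ from $e_d$. By the Neyman--Pearson lemma, $\sqrt m\,\psi$ is at least the upper $\alpha/N$ quantile of $N(0,1)$, which is $(1+o(1))\sqrt{2\log d}$. This gives $\eps\ge(1-o(1))\sqrt{8\log d/m}$.

For the upper bound the delay is unrestricted, so we use a second detector with very long blocks. Fix $0<\eta<1/4$. Constants may depend on $\eta$, and all bounds are uniform in $v$, the path and the change time.

\emph{The detector.} Let $u$ be the normalized mean of the first $\lceil\eta m\rceil$ training vectors, and $\hat v$ the mean of the other $m_1$. Put $\lambda=\eta^2/(16d)$ and $\mu=d^{-3}$, and define a Euclidean norm on symmetric matrices by $\|R\|_*^2=|Ru|^2+\lambda\|R\|_F^2$. Let $F_j$ be the average of $Y_iY_i^\top-2I$ over the $j$th block, whose length is $m^8j^2$. With probability tending to one,
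\[
 |u-v|^2\le\eta^2\lambda,\qquad \|F_j-\E F_j\|_F\le m^{-3}\quad\text{for all } j,
\]
where the first bound uses $d^2/m\to0$. Condition on such $u$ and $(F_j)$. For large $m$ we have $\lambda\|F_j\|_F^2\le\eta^2/8$ and $\|F_j\|_*\le1+\eta$.

Some blocks are declared \emph{anchors}, recursively. With $l$ ranging over the anchors before $j$ of the same parity as $j$, let
\[
 \sigma_j^2=\min_c\Big\{\Big\|F_j-\sum_lc_lF_l\Big\|_*^2+\mu|c|^2\Big\},
\]
and let $R_j=F_j-\sum_lc_lF_l$ at the minimizer. Block $j$ is an anchor if $\sigma_j^2>\mu$, and an anchor is \emph{large} if $\sigma_j>\eta$. We have
\begin{equation}\label{resid}
 \sigma_j\le1+\eta,\qquad \|R_j\|_F\le\sigma_j/\sqrt\lambda,\qquad |R_jv|\le|R_ju|+|u-v|\|R_j\|_F\le(1+\eta)\sigma_j .
\end{equation}
The detector signals when $T_j=\hat v^\top R_j\hat v-\tr R_j/m_1$ exceeds $t=(1+\eta)^3\sqrt{8\log d/m_1}$ in modulus.

\emph{Counting anchors.} Take $N$ anchors of one parity, and let $\Omega$ be the Gram matrix of their $F_j$ for $\|\cdot\|_*$. Then $\Omega+\mu I$ is the Gram matrix of the pairs $(F_j,\sqrt\mu e_j)$, and Gram--Schmidt orthogonalization gives $\det(\Omega+\mu I)\ge\prod_j(\mu+\sigma_j^2)$. Since $\Omega$ has rank at most $d^2$ and trace at most $2N$, we get $2^N\le(1+2N/\mu)^{d^2}$. So there are at most $Cd^2\log d$ anchors.

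Suppose now that all $N$ anchors are large and $N\ge2d$. The matrix $\Omega$ is the sum of two positive semidefinite matrices, one of rank at most $d$ and one of trace at most $N\eta^2/8$. By Weyl's inequalities, the $N-d$ smallest eigenvalues of $\Omega+\mu I$ have mean at most $\mu+\eta^2/4$, which is at most $\eta^2/2$ for large $d$. Hence $\eta^{2N}\le(3N)^d(\eta^2/2)^{N-d}$, that is, $2^{N-d}\le(3N/\eta^2)^d$. So there are at most $Cd\log d$ large anchors.

\emph{Errors.} The vector $\xi=\hat v-v\sim N(0,I/m_1)$ is independent of all $R_j$, and
\[
 T_j-v^\top R_jv=2\xi^\top R_jv+\ip{\xi\xi^\top-I/m_1}{R_j}.
\]
For blocks which are not anchors, $\|R_j\|_F\le C/d$ by \eqref{resid}. By the Cauchy--Schwarz inequality their errors are uniformly $O_\P(d^{-1}\sqrt{d/m})=o_\P(t)$.

For anchors, the second term is a centered Gaussian quadratic form with sub--exponential norm at most $C\|R_j\|_F/m\le C\sqrt d/m$. Its maximum modulus is $O_\P(\sqrt d\log d/m)=o_\P(t)$. The first term is Gaussian. Its standard deviation is at most $2(1+\eta)^2/\sqrt{m_1}$ for the at most $d^{1+o(1)}$ large anchors, and at most $2\eta(1+\eta)/\sqrt{m_1}$ for the at most $d^{2+o(1)}$ others. A union bound gives
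\[
 \sup_j|T_j-v^\top R_jv|\le(1+o_\P(1))\,t/(1+\eta).
\]
Let $J$ again be the block containing observation $k+1$. For $j\le J+1$, the earlier anchors of the same parity precede the change. Since $\sum_l|c_l|\le C(d^2\log d/\mu)^{1/2}\le Cd^3$, it follows that
\[
 |v^\top R_jv-v^\top(\E F_j)v|\le Cd^3m^{-3}=o(t).
\]
Thus, with probability tending to one, there is no signal before block $J$, and none at all under $H_0$. For the single block $J+1$, \eqref{resid} and Chebyshev's inequality give $T_{J+1}-v^\top R_{J+1}v=O_\P(m^{-1/2})=o_\P(t)$. Hence the detector resolves $(1+\eta)t$ for large $m$. Letting $\eta\downarrow0$ completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:delay}]
We combine a window argument as in Lai \cite{Lai} with the second moment method for mixtures. Put $L=\log(e+\bar k\eps^2/\Lambda(1))$ and $n=\lfloor n^*(\bar k,\eps)/40\rfloor$. We may assume $n\ge1$. Under $P_0$, let $v$ be uniform on $\{\pm d^{-1/2}\}^d$ and $M_i=2I$ for all $i$. There are $N=1+\lfloor\bar k/n\rfloor$ disjoint windows $(k,k+n]$ with $k\le\bar k$. For one of them, $E=\{k<\tau\le k+n\}$ has $P_0(E)\le\alpha/N$. Since $\Lambda(L)\le L\Lambda(1)$,
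\begin{equation}\label{windows}
 N\ge\max\{1,40(e^L-e)/L\}\ge0.8\,e^{L/10},
\end{equation}
as one sees by treating $L\le2$ and $L>2$ separately.

Under $P_1$, use the same prior and $M_i=2I+\eps vv^\top$ for $i>k$. Let $\ell$ be the likelihood ratio of all data up to time $k+n$, and let $v,v'$ be conditionally independent draws from the posterior given the training sample. A Gaussian integral gives
\[
 \E_0\ell^2=\E\big(1-\eps^2(v^\top v')^2/4\big)^{-n/2}\le\E e^{t(v^\top v')^2},\qquad t=\frac{n\eps^2}4\le\frac{\Lambda(L)}{160}.
\]
If $\Lambda(L)\le2L$, this is at most $e^{L/80}$. The same bound covers the case of a known $v$ with $\Lambda(x)=x$.

Otherwise $t\le\min\{d,d^2L/m^2\}/80$. The variables $d\,v_lv_l'$, $l\le d$, are i.i.d.\ signs. With $\nu=m/d$ and $G\sim N(0,1)$, their mean is
\[
 q=\E\tanh^2(\nu+\sqrt\nu G)\le\min\{1,\nu+\nu^2\}\le2\nu .
\]
By Hoeffding's lemma, $v^\top v'-q$ is sub--Gaussian with variance proxy $1/d$. Therefore
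\[
 \E e^{t(v^\top v')^2}\le e^{2tq^2}\,\E e^{2t(v^\top v'-q)^2}\le e^{2tq^2}(1-4t/d)^{-1/2}\le1.1\,e^{L/10}.
\]
In both cases \eqref{windows} gives $\E_0\ell^2\le2N$. Hence $P_1(E)^2\le P_0(E)\,\E_0\ell^2\le2\alpha<1/4$, and some $v$ in the support of the prior has the asserted property.
\end{proof}

\end{document}
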